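# Sharp Recovery Bounds for SPAD Signals under Dead Time and Timing Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-photon avalanche diode (SPAD) is blind for a dead time $\tau$ after each detection. Existing limits on recovering a stationary flux $\lambda$ in an exposure $T$ are Cramér–Rao bounds or long-exposure asymptotics. We determine the exact minimum variance of unbiased recovery, at every flux and exposure, over all adaptive gating schemes. It strictly exceeds the Cramér–Rao bound, it is infinite when $T\le2\tau$, and otherwise an explicit estimator attains it. Allowing bias, we obtain the exact minimax risk whenever $T/\tau\ge2$ is an integer. We then include timing jitter. For free-running timestamps, jitter asymptotically multiplies the attainable squared signal-to-noise ratio by $1-\tanh\kappa/\kappa$, where $\kappa$ is the live time in units of the jitter. This holds for every jitter density with finite variance and Fisher information. Consequently, the known linear growth of the error bound at high flux eventually becomes quadratic, and timestamped modes that are comparable under ideal timing separate sharply.

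**Index Terms:** Single-photon sensors, dead time, timing jitter, unbiased estimation, minimax bounds

## 1 Introduction

Single-photon avalanche diodes can time individual photons, which lets a passive pixel measure both very dim and very bright light [2], [3]. The accuracy depends on the operation mode. A pixel may run freely and report all its timestamps (**M1**), report one bit per time bin (**M2**), or report one timestamp per bin (**M3**).

Dvir, Torem, Gupta and Schechner [1] derived the Cramér–Rao lower bound (CRLB) for these modes. With $N$ denoting the number of detections, their bound for timestamped data is
$$\operatorname{Var}(\hat\lambda)\ge{\rm CRLB}=\lambda^2/\mathbb E[N].\tag{1}$$
They concluded that at high flux the error grows linearly with timestamps, and exponentially without them. Their analysis does not determine the smallest attainable variance, and it leaves jitter and time drift open.

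Our starting point is to measure time only while the pixel is sensitive. On this clock, every mode observes an initial segment of the same Poisson process. This leads to three improvements of Eq. (1).

1. **The exact variance bound** over all modes is $\lambda\,\mathbb E_{T-\tau}[1/U]$, where $U$ is the live time of an exposure shortened by one dead time (Theorem 1). It exceeds the M1 CRLB at every flux.
2. **The exact minimax risk** over all modes and all estimators, for squared error divided by $\lambda(1+\lambda\tau)$, is $1/(T-\tau)$ for integer $T/\tau\ge2$ (Theorem 2).
3. **The sharp law under jitter** replaces $\mathbb E[N]$ by $\mathbb E[N](1-\tanh\kappa/\kappa)$. We give a finite-exposure bound and an estimator that asymptotically attains the law (Theorems 3 and 4).

**Scope.** We treat one passive pixel with stationary flux and a known, nonparalyzable dead time. Spatial priors and diffusion-based recovery are not considered. Longer proofs are in the Supplementary Material.

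## 2 Related Work

**Bounds for dead-time detectors.** Ingle et al. [2], [3] analyzed specific flux estimators, including their approximate variance $\lambda(1+\lambda\tau)/T$ and their sensitivity to dead-time fluctuations and quantization. Jorgensen and Johnson [4] proved local asymptotic minimax bounds, and efficiency of maximum likelihood, for periodic flux with adaptive gating. They later characterized when free-running operation is asymptotically optimal [5]. Their flux model is more general than ours. Their limits, however, take the exposure to infinity at fixed flux, and no noise is added to the detection times. Theorems 1 and 2 hold at finite exposure, while Theorem 4 lets the flux and the jitter vary with the exposure.

**Sequential estimation.** Unbiased and minimax estimation from a stopped process are classical subjects [6]–[8]. Discarding the event that ends the observation, and establishing optimality through completeness, are ideas from that literature. Our Eq. (7) is an instance of Mecke's formula [9]. The contribution here is the exact variance and minimax solution under the dead-time constraint.

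**Noisy timing.** Brown et al. [10] derived CRLBs for oscillator frequency under Brownian phase drift, a Gaussian counterpart of our jitter model. In a SPAD the steps are exponential, the unknown is their scale, and their number is random. We mix different representations of one score, an idea underlying the Stam–Blachman inequality [11]. Our estimator combines generalized least squares with a one-step correction [12].

## 3 Mathematical Preliminaries

### 3.1 SPAD Measurement Models

Let $E_1,E_2,\dots$ be independent unit exponentials. Set
$$\theta=1/\lambda,\quad S_i=E_1+\dots+E_i,\quad u_i=\theta S_i,\quad M=\lceil T/\tau\rceil,\quad \nu=\frac{\lambda T}{1+\lambda\tau},$$
with $u_0=0$. The points $u_i$ form a Poisson process of rate $\lambda$.

**(M1) Free-running timestamps.** Detections occur at $t_i=u_i+(i-1)\tau$. The pixel reports the $N\le M$ times that satisfy $t_i\le T$.

**(M2, M3) Binned modes.** There are $B$ sensing windows of length $\tau_{\rm s}$, each followed by a dead time. M2 reports which windows contain a photon. M3 also reports the first arrival time in each such window.

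**General modes.** Put $t_0=-\tau$. Before detection $i$, the sensor chooses a transmission $g_i(t)\in[0,1]$, measurably in time, the earlier detections and an independent random seed. Then
$$t_i=\inf\Big\{t:\int_{t_{i-1}+\tau}^{t}g_i\ge u_i-u_{i-1}\Big\}.\tag{2}$$
The output is any function of the seed and the times $t_i\le T$. This includes M1–M3, adaptive gating and adaptive attenuation.

**Jitter.** In Secs. 6 and 7, detection $j$ is reported, in detection order, as $t_j+\sigma Z_j$. The $Z_j$ are i.i.d. and independent of the photons. They have zero mean, finite variance and a known absolutely continuous density $f$ with finite Fisher information. We write $\psi=-f'/f$ and normalize so that $\mathbb E[\psi(Z)^2]=1$. For Gaussian jitter, $\sigma$ is then the standard deviation. After subtracting dead times, the M1 data are
$$X_j=\theta S_j+\sigma Z_j,\qquad j\le N.\tag{3}$$

### 3.2 Estimation Tools

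Let the data $\mathcal D$ be a $\lambda$-free function of $u_1,\dots,u_n$ and independent noise. The underlying law is an exponential family, so we may differentiate under the integral. The score of $\mathcal D$ with respect to $\log\theta$ is therefore $\mathbb E[\ell|\mathcal D]$, and its Fisher information satisfies
$$\lambda^2I_{\mathcal D}(\lambda)=\mathbb E\big\{\mathbb E[\ell|\mathcal D]^2\big\},\qquad \ell=\sum_{i\le n}(E_i-1).\tag{4}$$
In particular, processing data cannot increase information.

For any estimator and any compact interval $\mathcal I\subset(0,\infty)$ of length $D$,
$$\sup_{\lambda\in\mathcal I}\mathbb E\min\{(\hat\lambda-\lambda)^2,D^2\}\ge\Big[\sup_{\mathcal I}I_{\mathcal D}+4\pi^2/D^2\Big]^{-1}.\tag{5}$$
This is the van Trees inequality [13] with a squared-cosine prior, applied to $\hat\lambda$ clipped to $\mathcal I$.

We also use two textbook facts [14]. Conditioning an estimator on a sufficient statistic does not increase its squared error (Rao–Blackwell). An unbiased function of a complete sufficient statistic has minimum variance (Lehmann–Scheffé).

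## 4 The Exact Variance Bound

### 4.1 Reduction to Free-running Timestamps

Since $g_i\le1$, Eq. (2) gives $t_i\ge u_i+(i-1)\tau$. So a mode can detect the point $u_i$ by time $T$ only if M1 detects it too. Moreover, $t_i$ depends only on $u_1,\dots,u_i$ and the seed.

Given an M1 record, recover its points $u_i$, set the later ones to $\infty$, draw a seed and run Eq. (2). This reproduces the output of the other mode exactly. Hence **M1 can simulate every mode without knowing $\lambda$**, and a lower bound for M1 holds for all modes.

### 4.2 Free-running Timestamps

Let $U=\max\{u_N,T-N\tau\}$ be the total live time. The likelihood is $\lambda^Ne^{-\lambda U}$ [1], [3], so $(N,U)$ is sufficient. Sec. S1 shows that it is complete, even if $\lambda$ is restricted to an open interval.

Let $K$ count the dead periods that are completed by time $T$. Thus $K=N$ if the pixel is sensitive at $T$, and $K=N-1$ otherwise. Define
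$$c_k=\max\{T-k\tau,0\},\qquad p_k(u)=e^{-\lambda u}(\lambda u)^k/k!.$$
The event $K=k$ occurs in two ways. Either exactly $k$ points lie in $[0,c_k]$, and then $U=c_k$. Or $u_{k+1}\in(c_{k+1},c_k]$, and then $U=u_{k+1}$. Hence, for any $F\ge0$, the expectation under exposure $T$ is
$$\mathbb E_T[F(K,U)]=\sum_{k=0}^{M-1}\Big[F(k,c_k)p_k(c_k)+\lambda\int_{c_{k+1}}^{c_k}F(k,u)p_k(u)\,du\Big].\tag{6}$$
Now $(k/u)p_k(u)=\lambda p_{k-1}(u)$. Also, $c_k$ for exposure $T$ equals $c_{k-1}$ for exposure $T-\tau$. Shifting the index gives, for $T>\tau$,
$$\mathbb E_T\Big[\frac KU\,F(K,U)\Big]=\lambda\,\mathbb E_{T-\tau}[F(K+1,U)].\tag{7}$$

Taking $F=1$ shows that $K/U$ is unbiased. Taking $F=K/U$ gives
$$\mathbb E_T[(K/U)^2]=\lambda\,\mathbb E_{T-\tau}[K/U]+\lambda\,\mathbb E_{T-\tau}[1/U].$$
For $T>2\tau$, the first term is $\lambda^2$. So the variance of $K/U$ is
$$V(\lambda)=\lambda\,\mathbb E_{T-\tau}\Big[\frac1U\Big]=\lambda\sum_{k=1}^{M-1}\Big[\frac{p_{k-1}(c_k)}{c_k}+\lambda\int_{c_{k+1}}^{c_k}\frac{p_{k-1}(u)}u\,du\Big].\tag{8}$$
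For $T=2\tau$, the second moment is at least $\lambda^2\int_0^\tau e^{-\lambda u}du/u=\infty$. Any shorter exposure is a mode of this one.

Eq. (8) has simple two-sided bounds. Under exposure $T-\tau$, we have $T-2\tau\le U+K\tau\le T-\tau$. Divide by $U$, take expectations and use $\mathbb E_{T-\tau}[K/U]=\lambda$. This yields
$$\frac{\lambda(1+\lambda\tau)}{T-\tau}\le V(\lambda)\le\frac{\lambda(1+\lambda\tau)}{T-2\tau}.\tag{9}$$
Under exposure $T$, we have $T\le U+N\tau\le T+\tau$. The score $N/\lambda-U$ has zero mean, so
$$\nu\le\mathbb E[N]\le\nu(1+\tau/T)\le\nu+1.\tag{10}$$
Sec. 4.1, the Lehmann–Scheffé theorem and Eqs. (8)–(10) prove the following.

**Theorem 1.** *Consider any mode, and any estimator that is unbiased on an open interval of flux values. If $T\le2\tau$, its variance cannot be finite. If $T>2\tau$, then on that interval*
$$\operatorname{Var}(\hat\lambda)\ge V(\lambda).$$
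*In M1, the estimator $K/U$ attains equality at every $\lambda>0$. Relative to the M1 bound (1),*
$$\frac T{T-\tau}\le\frac{V(\lambda)}{\rm CRLB}\le\frac{T+\tau}{T-2\tau}.\tag{11}$$

At low flux, the first term of Eq. (8) dominates, and $V/{\rm CRLB}\to T/(T-\tau)$. At high flux, only the last integral survives. Then $V\sim\lambda^2/(M-2)$, whereas ${\rm CRLB}\sim\lambda^2/M$.

### 4.3 Binned Modes

In M2, the mean of an estimator is a polynomial in $e^{-\lambda\tau_{\rm s}}$. It is analytic and bounded on $\lambda>0$, so it cannot equal $\lambda$ on an interval. No unbiased estimator exists.

For M3, let $B\ge3$. Delete the dead periods, so that the windows tile $[0,B\tau_{\rm s}]$. Each detection wastes at most $\tau_{\rm s}$ of this interval. Hence M3 reveals every $u_i$ with $u_i+(i-1)\tau_{\rm s}\le B\tau_{\rm s}$. It can therefore simulate M1 with exposure $B\tau_{\rm s}$ and dead time $\tau_{\rm s}$.

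Conversely, M3 data are a function of $u_1,\dots,u_B$. For those variables the best unbiased estimator is $(B-1)/u_B$, with variance $\lambda^2/(B-2)$. By Eq. (9), the least unbiased variance in M3 satisfies
$$\frac{\lambda^2}{B-2}\le V_{\rm M3}(\lambda)\le\frac{\lambda^2+\lambda/\tau_{\rm s}}{B-2}.\tag{12}$$
The exact high-flux constant is thus $1/(B-2)$, where the CRLB gives $1/B$.

## 5 The Bound for Biased Estimators

Practical estimators are often biased, and then Eq. (1) does not apply. We normalize the squared error by the flux dependence in Eq. (9), and define
$$R=\inf_{\rm modes}\ \inf_{\hat\lambda}\ \sup_{\lambda>0}\frac{\mathbb E(\hat\lambda-\lambda)^2}{\lambda(1+\lambda\tau)}.$$
Consider the shrunken M1 estimator
$$\hat\lambda^{\rm mm}=\frac{T-2\tau}{T-\tau}\cdot\frac KU.\tag{13}$$
Its bias is $-\lambda\tau/(T-\tau)$. By Eq. (9), its mean squared error is at most
$$\frac{(T-2\tau)\lambda(1+\lambda\tau)+\lambda^2\tau^2}{(T-\tau)^2}\le\frac{\lambda(1+\lambda\tau)}{T-\tau}.$$
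This also holds for $T=2\tau$, where the estimator is zero.

In the other direction, the data of every mode are a randomized function of $u_1,\dots,u_M$. Sec. S2 shows that any estimator based on these variables satisfies
$$\limsup_{\lambda\to\infty}\mathbb E(\hat\lambda/\lambda-1)^2\ge1/(M-1).\tag{14}$$

**Theorem 2.** *For $T\ge2\tau$,*
$$\frac1{(M-1)\tau}\le R\le\frac1{T-\tau}.$$
*If $T/\tau$ is an integer, then $R=1/(T-\tau)$, and M1 with the estimator (13) is exactly minimax.*

The two reductions of Sec. 4.3 transfer this result to M3. With the normalization $\lambda(1+\lambda\tau_{\rm s})$, its minimax risk is exactly $1/[(B-1)\tau_{\rm s}]$.

## 6 The Bound under Timing Jitter

### 6.1 A Fixed Number of Timestamps

Let $X=(X_1,\dots,X_n)$, and let $H$ be a smooth, compactly supported function. Integrate by parts, first in $E_i$ and then in each $Z_j$:
$$\mathbb E[(E_i-1)H(X)]=\theta\,\mathbb E\Big[E_i\sum_{j\ge i}\partial_jH(X)\Big]=\epsilon\,\mathbb E\Big[E_i\sum_{j\ge i}\psi(Z_j)H(X)\Big],\qquad\epsilon=\frac1{\lambda\sigma}.\tag{15}$$
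So each term of $\ell$ has two representations with the same conditional mean given $X$. Mix them with deterministic weights $a_i=1-b_i$ and $b_i$, and set $\beta_j=b_1+\dots+b_j$. Then $\mathbb E[\ell|X]=\mathbb E[\Psi|X]$, where
$$\Psi=\sum_ia_i(E_i-1)+\epsilon\sum_j\psi(Z_j)\sum_{i\le j}b_iE_i.$$
The $\psi(Z_j)$ have zero mean and unit variance, and are independent of the $E_i$. By Eq. (4),
$$\lambda^2I_X\le\mathbb E[\Psi^2]=\sum_ia_i^2+\epsilon^2\sum_j\Big(\beta_j^2+\sum_{i\le j}b_i^2\Big).\tag{16}$$

Define $\gamma$ by $2\sinh(\gamma/2)=\epsilon$, and choose
$$b_j=\frac{\cosh[(j-\frac12)\gamma]}{\cosh[(n+\frac12)\gamma]},\qquad\text{so that}\qquad\beta_j=\frac{\sinh(j\gamma)}{\epsilon\cosh[(n+\frac12)\gamma]}.$$
Since $b_{j+1}-b_j=\epsilon^2\beta_j$ and $b_{n+1}=1$, we get $a_i=\epsilon^2\sum_{j=i}^n\beta_j$. Hence $\epsilon^2\sum\beta_j^2=\sum a_ib_i$, and
$$Q_n(\epsilon):=\sum a_i^2+\epsilon^2\sum\beta_j^2=\sum a_i=\epsilon^2\sum j\beta_j=n-\frac{\sinh(n\gamma)}{\epsilon\cosh[(n+\frac12)\gamma]}.\tag{17}$$
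The remaining term in Eq. (16) is at most $\epsilon^2\sum\beta_j$, because $0\le b_i\le1$. As $\beta_j$ increases, $\sum j\beta_j\ge\frac{n+1}2\sum\beta_j$. Therefore
$$\lambda^2I_X\le\frac{n+3}{n+1}\,Q_n(\epsilon).\tag{18}$$

This is nearly an equality for Gaussian jitter. With its weights held fixed, $\sum\beta_jX_j/\sum j\beta_j$ is unbiased for $\theta$. By Eq. (17), its variance at the given flux is $\theta^2/Q_n$. The Cramér–Rao inequality then gives $\lambda^2I_X\ge Q_n$.

### 6.2 A Fixed Exposure

The jittered M1 record is a function of $X_1,\dots,X_M$ and $N$. The count is free of jitter, so its information must be included.

Sec. S3 proves the following for the setting of Eq. (4). If an additional observation $\Xi$ takes one fixed value except with probability $p$, then
$$\lambda^2I_{(\mathcal D,\Xi)}\le\lambda^2I_{\mathcal D}+9n\sqrt p.\tag{19}$$
We apply this with $\Xi=N$. Jitter also cannot raise the information above its ideal value $\mathbb E[N]/\lambda^2$.

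**Theorem 3.** *For all $T,\tau,\sigma,\lambda>0$ and every integer $m$, the Fisher information of jittered M1 data satisfies*
$$\lambda^2I(\lambda)\le\min\Big\{\mathbb E[N],\ \frac{M+3}{M+1}\,Q_M\Big(\frac1{\lambda\sigma}\Big)+9M\sqrt{\mathbb P(N\ne m)}\Big\}.\tag{20}$$

Take $m=M$ and let $\lambda\to\infty$. Then $\mathbb P(N\ne M)=\mathbb P(S_M>\lambda c_{M-1})$ decays exponentially. Also $Q_M\le\epsilon^2\sum j^2$, since $\beta_j\le j$. Thus
$$I(\lambda)^{-1/2}\ge(1-o(1))\,\lambda^2\sigma\sqrt{\frac6{M(M+3)(2M+1)}}.\tag{21}$$
For any $\sigma>0$, the error bound eventually grows at least quadratically in the flux.

### 6.3 Attaining the Bound

Define
$$\kappa=\frac\nu{\lambda\sigma}=\frac T{\sigma(1+\lambda\tau)},\qquad\eta(\kappa)=1-\frac{\tanh\kappa}\kappa,\qquad G(\lambda)=\nu\,\eta(\kappa).\tag{22}$$
The weights $\beta_j$ suggest an estimator. For a sequence $(y_j)$, let
$$A_k(y_j)=\frac{\sum_{j\le N}w_k(j/N)\,y_j}{\sum_{j\le N}w_k(j/N)\,j},\qquad w_k(x)=\frac{k\sinh(kx)}{\eta(k)\cosh k},\qquad w_0(x)=3x.$$
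Fix $L>1$. Choose a bounded function $\phi$ with two bounded continuous derivatives, such that
$$\mathbb E\phi(Z)=\mathbb E\phi'(Z)=0,\qquad\mathbb E[(Z+\phi(Z))^2]\le1+1/L.\tag{23}$$
Such a function exists (Sec. S5). For Gaussian jitter, take $\phi=0$.

Compute the pilot values $\tilde\theta=A_0(X_j)$ and $\tilde\kappa=N\tilde\theta/\sigma$. Let $\hat k$ be $\tilde\kappa$ clipped to $[0,L]$. Then set
$$\hat\theta=A_{\hat k}(X_j)+\mathbf 1\{\tilde\kappa\le N^{1/4}\}\,\sigma A_{\hat k}\Big(\phi\Big(\frac{X_j-j\tilde\theta}\sigma\Big)\Big),\qquad\hat\lambda_L=1/\hat\theta,\tag{24}$$
with $\hat\lambda_L=0$ if $N=0$ or $\hat\theta\le0$. This takes $O(N)$ operations and uses no prior knowledge of the flux.

For fixed $\delta\in(0,1)$ and $h>0$, define the local risk
$$\mathcal R_h(\hat\lambda)=\sup_{|\lambda'/\lambda-1|\le\delta}\mathbb E_{\lambda'}\min\big\{G(\lambda')(\hat\lambda/\lambda'-1)^2,\ h^2\big\}.$$

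**Theorem 4.** *Fix $f$. Consider jittered M1 data along any sequence of parameters $(T,\tau,\sigma,\lambda)$ with $0<\sigma\le\tau$ and $G(\lambda)\to\infty$.*

*(a) Every sequence of estimators, biased or not, has $\liminf\mathcal R_h\ge(1+4\pi^2/h^2)^{-1}$.*

*(b) The estimator (24) has $\limsup\mathcal R_h\le(L+1)/(L-1)$.*

The proofs are in Secs. S4 and S5. Both constants tend to 1 as $h,L\to\infty$. By Eq. (10), the optimal relative error, in this local minimax sense, is therefore
$$\frac1{\rm SNR}\sim\Big[\mathbb E[N]\Big(1-\frac{\tanh\kappa}\kappa\Big)\Big]^{-1/2}.\tag{25}$$
For $\kappa\gg1$, this recovers Eq. (1). For $\kappa\ll1$, it becomes $\lambda\sigma\sqrt{3/M^3}$. The shape of the jitter enters only through its Fisher information $1/\sigma^2$.

## 7 Comparison of Timestamped Modes

Under ideal timing, $(N,t_N)$ is sufficient, so a pixel need only report its count and last timestamp [1]. Jitter changes this conclusion.

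If only $X_M$ is observed, only the term $j=M$ remains in Eqs. (15) and (16). A constant weight $b_i=b$ gives the bound $M(1-b)^2+\epsilon^2M(M+1)b^2$. Minimize over $b$. Then apply Eq. (19), where $\Xi$ is the reported pair if $N<M$ and a constant otherwise:
$$\lambda^2I_{\rm last}\le\frac{M(M+1)}{M+1+\lambda^2\sigma^2}+9M\sqrt{\mathbb P(N<M)}.\tag{26}$$
For M3, apply Eqs. (18) and (19) to each independent bin, with $n=1$ and $\Xi$ the detection bit. Since $Q_1=\epsilon^2/(1+\epsilon^2)$,
$$\lambda^2I_{\rm M3}\le\frac{2B}{1+\lambda^2\sigma^2}+9Be^{-\lambda\tau_{\rm s}/2}.\tag{27}$$
Omitting exponentially small terms, the three readouts compare as follows.

| Readout | Jitter dominates when | High-flux ${\rm SNR}^2$ bound |
|---|---|---|
| M3 | $\lambda\sigma\gg1$ | at most $2B/(\lambda\sigma)^2$ |
| M1, last timestamp | $\lambda\sigma\gg\sqrt M$ | at most $M(M+1)/(\lambda\sigma)^2$ |
| M1, all timestamps | $\lambda\sigma\gg M$ | $\sim M^3/[3(\lambda\sigma)^2]$ |

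In a free-running pixel the waiting times accumulate, while the timestamp errors do not. Restarting the clock in each bin removes this advantage.

### Numerical Examples

The high-rate simulation in [1] uses $T=2\tau$. At those settings the CRLB is finite, but no unbiased estimator has finite variance. The tunnel experiment in [1] uses $T\approx250$ ns and $\tau\approx110$ ns. There, $V/{\rm CRLB}$ tends to about $1.8$ at low flux and to $3$ at high flux.

Next take $T=10\,\mu$s, $\tau=\tau_{\rm s}=100$ ns, $\sigma=200$ ps and $\lambda\sigma=30$. Eq. (1) permits an SNR of $7.1$ for M3, and $10$ for both M1 readouts. Eqs. (27), (26) and (20) lower these Cramér–Rao limits to $0.34$, $3.2$ and $8.5$, respectively.

## 8 Discussion

Under ideal timing, no gating scheme improves on free-running operation, and Theorem 1 cannot be tightened. Eq. (11) also shows when the simpler CRLB is adequate: its relative gap is of order $\tau/T$, uniformly in the flux. Under jitter, intermediate timestamps become valuable in very bright light.

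This last advantage requires a stable dead time and clock. Suppose each cycle adds an independent Gaussian error of standard deviation $s$, and that these errors accumulate. Let $\rho^2=\theta^2+s^2$. For $n$ timestamps with Gaussian jitter, Sec. S6 proves
$$\frac{\theta^2}{\rho^2}Q_n(\rho/\sigma)\le\lambda^2I_X\le2\,\frac{\theta^2}{\rho^2}Q_n(\rho/\sigma).\tag{28}$$
Such drift costs only a constant factor while $\lambda s\le1$.

Some questions remain. We bracket, but do not determine, the minimax risk for non-integer $T/\tau$, the best M3 variance at moderate flux, and the constant under drift. Timestamp quantization is outside our jitter model. Under jitter, we do not claim that M1 is optimal among all gating schemes.

# Supplementary Material

## S1 Completeness of $(N,U)$

Suppose $\mathbb E_\lambda F(N,U)=0$ on an open interval. By the description preceding Eq. (6), the law of $U$ on $\{N=n\}$ is $\lambda^ne^{-\lambda u}$ times a $\lambda$-free measure. Let $\mu_n$ be that measure multiplied by $F(n,\cdot)$.

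Each $\mu_n$ is a finite signed measure with bounded support, carried by $[c_n,c_{n-1})$, where $c_{-1}=\infty$. The measure $\mu_M$ has a density $\mu_M'$. The function
$$\sum_{n=0}^M\lambda^n\int e^{-\lambda u}\,d\mu_n(u)$$
is entire, so it vanishes for all $\lambda>0$. Divide it by $\lambda^M$. Uniqueness of Laplace transforms gives, for almost every $y>0$,
$$\mu_M'(y)+\sum_{n<M}\int_{[0,y]}\frac{(y-u)^{M-n-1}}{(M-n-1)!}\,d\mu_n(u)=0.$$
On $(0,c_{M-1})$ only the first term is present, so $\mu_M=0$.

Suppose $\mu_j=0$ for all $j>n$. On $(c_n,c_{n-1})$ only the term of index $n$ remains. Differentiating $M-n-1$ times gives $\mu_n([0,y])=0$ almost everywhere on that interval. By right-continuity, $\mu_n=0$. Downward induction shows that $F=0$ almost surely. ∎

## S2 Proof of Eq. (14)

By Rao–Blackwell, we may assume that $\hat\lambda$ is a function of $u=u_M$. Let $r(\lambda)=\mathbb E(\hat\lambda/\lambda-1)^2$ and $q(z)=z^{M-1}e^{-z}/(M-1)!$. Substituting $z=\lambda u$,
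$$\int_\Lambda^{\Lambda^2}r(\lambda)\frac{d\lambda}\lambda=\int_0^\infty\frac{du}u\int_{\Lambda u}^{\Lambda^2u}\Big(\frac{u\hat\lambda(u)}z-1\Big)^2q(z)\,dz.$$
Fix $A>1$, and put $m_j=\int_{1/A}^Az^{-j}q(z)\,dz$. For $A/\Lambda^2\le u\le1/(A\Lambda)$, the inner range contains $[1/A,A]$. Minimizing over the value $u\hat\lambda(u)$ then bounds the inner integral from below by $m_0-m_1^2/m_2$.

These values of $u$ have logarithmic measure $\log\Lambda-2\log A$. Divide by $\log\Lambda$ and let $\Lambda\to\infty$. This gives $\limsup r\ge m_0-m_1^2/m_2$. As $A\to\infty$,
$$m_0\to1,\qquad m_1\to\frac1{M-1},\qquad\frac1{m_2}\to(M-1)(M-2),$$
so the bound tends to $1/(M-1)$. ∎

## S3 Proof of Eq. (19)

Let $\ell'=\mathbb E[\ell|\mathcal D,\Xi]$. Draw a conditionally independent copy $\Xi''$ of $\Xi$ given $\mathcal D$, and let $\ell''$ be the same function evaluated at $(\mathcal D,\Xi'')$. By Eq. (4), the gain in $\lambda^2I$ is
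$$\mathbb E\operatorname{Var}(\ell'|\mathcal D)=\tfrac12\mathbb E(\ell'-\ell'')^2.$$
The difference vanishes except with probability at most $2p$. Also $\|\ell'-\ell''\|_4\le2\|\ell\|_4$, and $\mathbb E\ell^4=3n^2+6n\le9n^2$. By Cauchy–Schwarz, the gain is at most $6n\sqrt{2p}\le9n\sqrt p$. ∎

## S4 Proof of Theorem 4(a)

The function $\kappa\eta'(\kappa)/\eta(\kappa)$ is continuous, with limits 2 at zero and 0 at infinity. Hence $\log\eta$ is Lipschitz in $\log\kappa$, and $\log G$ is Lipschitz in $\log\lambda$, with absolute constants. Note also that $\nu\ge G\to\infty$.

It suffices to find $\lambda_*$ with $|\lambda_*/\lambda-1|\le\delta/2$ such that
$$\lambda'^2I(\lambda')\le(1+o(1))\,G(\lambda_*)\quad\text{whenever }\lambda'/\lambda_*\to1.\tag{S1}$$
The claim then follows from Eq. (5), on the interval of length $h\lambda_*/\sqrt{G(\lambda_*)}$ centered at $\lambda_*$. Passing to subsequences leaves two cases.

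**Case I: $\kappa\to\infty$.** Take $\lambda_*=\lambda$. Since $\eta\to1$, Eqs. (10) and (20) give Eq. (S1).

**Case II: $\kappa$ is bounded.** Here $T=\nu\tau+\kappa\sigma$ and $\sigma\le\tau$. So $M=\nu+O(1)$ and $M\theta=O(\tau)$.

As $\lambda_*=1/\theta_*$ ranges over its allowed values, $M\theta_*$ covers an interval of length at least $\delta M\theta$. The lattice $T-\tau\mathbb Z$ has spacing $\tau$. Hence we can choose $\lambda_*$ so that $M\theta_*$ is at distance at least $cM\theta_*$ from the lattice, for a constant $c>0$. There is then an integer $m=M-O(1)$ with
$$T-m\tau\le(1-c)M\theta_*,\qquad T-(m-1)\tau\ge(1+c)M\theta_*.$$
At flux $\lambda'$, we have $N=m$ exactly when $S_m/\lambda'\le T-(m-1)\tau$ and $S_{m+1}/\lambda'>T-m\tau$. If $\lambda'/\lambda_*\to1$, Chernoff's bound makes $\mathbb P(N\ne m)$ exponentially small in $M$. So the last term of Eq. (20) tends to zero.

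It remains to evaluate $Q_M(\epsilon)$ at $\epsilon=1/(\lambda'\sigma)$. Here $k=M\epsilon$ is bounded and $\gamma/\epsilon\to1$. By Eq. (17) and a Riemann sum,
$$Q_M=\frac{\epsilon\sum_jj\sinh(j\gamma)}{\cosh[(M+\frac12)\gamma]}\sim\frac{Mk}{\cosh k}\int_0^1x\sinh(kx)\,dx=M\eta(k).$$
This remains valid when $k\to0$, because $\sinh(kx)/k$ extends smoothly to $k=0$. Finally, $M\eta(k)\sim G(\lambda_*)$, which proves Eq. (S1). ∎

## S5 Proof of Theorem 4(b)

### S5.1 The Function $\phi$ and the Weights

Integration by parts gives $\mathbb E\psi(Z)=0$ and $\mathbb E[Z\psi(Z)]=1$. So $\psi(z)-z$ is orthogonal in $L^2(f)$ to both $1$ and $\psi$.

The space $\mathbb R+C_c^\infty$ is dense in $L^2(f)$. A dense linear subspace meets any closed subspace of finite codimension in a dense subset of it. We can therefore approximate $\psi(z)-z$ by some $\phi\in\mathbb R+C_c^\infty$ that is orthogonal to $1$ and $\psi$. Since $\mathbb E\phi'=\mathbb E[\phi\psi]$ and $\mathbb E\psi^2=1$, this gives Eq. (23).

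The function $w_k(x)$ is smooth in $(k,x)$, including at $k=0$. Let $\bar w_k(x)=\int_x^1w_k$. Direct calculation gives $\int_0^1\bar w_k=\int_0^1xw_k=1$ and $w_k'+k^2\bar w_k=k^2/\eta(k)$. Multiply the last identity by $\bar w_k$ and integrate by parts:
$$k^2\int_0^1\bar w_k^2+\int_0^1w_k^2=\frac{k^2}{\eta(k)}.\tag{S2}$$

### S5.2 The Linear Terms

Choose flux values that nearly attain the supremum in $\mathcal R_h$, and rename them $\lambda$. By the Lipschitz property in Sec. S4, still $G\to\infty$. Pass to a subsequence on which $\kappa\to\kappa_0\in[0,\infty]$. Put
$$d=\sigma(1+\kappa)\nu^{-3/2}.$$
Since $\theta=\kappa\sigma/\nu$ and $\eta(\kappa)\asymp\kappa^2/(1+\kappa)^2$, we have $d\asymp\theta/\sqrt G$.

The event $N\ge j$ means $\theta S_j+(j-1)\tau\le\nu(\theta+\tau)$. It holds if $j\le\nu$ and $S_j\le\nu$. It fails if $j>\nu+1$ and $S_j>\nu$. By the law of large numbers, $N/\nu\to1$ in probability.

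Let $\zeta_j$ be a fixed function of $Z_j$, with zero mean and variance $v<\infty$. By Donsker's theorem [15], the interpolated partial sums of $E_j-1$ and of $\zeta_j$, rescaled by $\nu$ in time and $\sqrt\nu$ in space, converge in $C[0,2]^2$ to independent Brownian motions.

The denominator of $A_k$ is $N^2(1+O(1/N))$, uniformly for $k\le L$. Suppose a random $k'\in[0,L]$ tends in probability to a constant $k$. Summation by parts and the continuous mapping theorem give
$$\big(\nu^{1/2}A_{k'}(S_j-j),\ \nu^{3/2}A_{k'}(\zeta_j)\big)\Rightarrow\mathcal N\Big(0,\operatorname{diag}\Big(\int\bar w_k^2,\ v\int w_k^2\Big)\Big).\tag{S3}$$
We also have the exact identity $A_k(X_j)-\theta=\theta A_k(S_j-j)+\sigma A_k(Z_j)$. With $k=0$, Eq. (S3) gives $\tilde\theta-\theta=O_P(d)$. Hence $\tilde\kappa=\kappa+o_P(1+\kappa)$, and $\hat k\to\min\{\kappa_0,L\}$ in probability.

### S5.3 The Correction Term

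We show that
$$\hat\theta-\theta=\theta A_{\hat k}(S_j-j)+\sigma A_{\hat k}(Z_j+\phi(Z_j))+o_P(d).\tag{S4}$$
After passing to a further subsequence, either $\kappa>\nu^{1/3}$ throughout or $\kappa\le\nu^{1/3}$ throughout.

In the first case, the indicator in Eq. (24) is zero with probability tending to one. Also $\sigma A_{\hat k}(\phi(Z_j))=O_P(\sigma\nu^{-3/2})=o_P(d)$. This gives Eq. (S4).

In the second case, write $(X_j-j\tilde\theta)/\sigma=Z_j+\Delta_j$, where
$$\Delta_j=\frac{\theta(S_j-j)-j(\tilde\theta-\theta)}\sigma=(1+\kappa)\nu^{-1/2}\,Y(j/\nu).$$
By Sec. S5.2, the interpolated functions $Y$ are tight in $C[0,2]$. Expand $\phi(Z_j+\Delta_j)$ to second order. The weights of $A_{\hat k}$ are nonnegative and sum to $O_P(1/\nu)$. So the quadratic remainder contributes $O_P(d(1+\kappa)\nu^{-1/2})=o_P(d)$. The linear term contributes
$$d\,(1+o_P(1))\cdot\frac1\nu\sum_{j\le N}w_{\hat k}(j/N)\,Y(j/\nu)\,\phi'(Z_j).\tag{S5}$$

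The variables $\phi'(Z_j)$ are independent, bounded and centered. For a fixed $y\in C[0,2]$, Kolmogorov's maximal inequality gives
$$\max_{m\le2\nu}\Big|\frac1\nu\sum_{j\le m}y(j/\nu)\phi'(Z_j)\Big|\to0\quad\text{in probability.}$$
A finite net makes this uniform over any compact set of functions $y$. The random functions $w_{\hat k}(x\nu/N)Y(x)$ are tight, so expression (S5) is $o_P(d)$.

Thus, apart from its indicator, the correction equals $\sigma A_{\hat k}(\phi(Z_j))+o_P(d)$. If $\kappa_0<\infty$, the indicator is one with probability tending to one. If $\kappa_0=\infty$, this whole quantity is $o_P(d)$, so the indicator does not matter. This proves Eq. (S4).

### S5.4 The Limiting Risk

By Eqs. (S3) and (S4), $\sqrt G(\hat\theta/\theta-1)$ converges to a centered normal law with variance
$$\eta(\kappa_0)\int\bar w_k^2+v\,\frac{\eta(\kappa_0)}{\kappa_0^2}\int w_k^2,\qquad k=\min\{\kappa_0,L\},\quad v\le1+1/L.$$
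The values at $\kappa_0=0$ and $\kappa_0=\infty$ are understood as limits.

If $\kappa_0\le L$, Eq. (S2) bounds this variance by $1+1/L$. If $\kappa_0>L$, it is at most
$$\Big(1+\frac1L\Big)\Big(\int\bar w_L^2+L^{-2}\int w_L^2\Big)=\frac{1+1/L}{\eta(L)}\le\frac{L+1}{L-1}.$$
Since $G\to\infty$, the delta method gives the same limit law for $\sqrt G(\hat\lambda_L/\lambda-1)$. The loss $\min\{x^2,h^2\}$ is bounded and continuous, so its limiting expectation is at most this variance. Every subsequence has a further subsequence of this kind, which proves part (b). ∎

## S6 Proof of Eq. (28)

Now $X_j=\sum_{i\le j}(\theta E_i+sW_i)+\sigma Z_j$, with independent standard normal $W_i$. Use the weights of Sec. 6.1 for $\epsilon=\rho/\sigma$. The linear estimator $\sum\beta_jX_j/\sum j\beta_j$ is unbiased for $\theta$ and has variance $\rho^2/Q_n$. This gives the lower bound on $I_X$.

Integration by parts in $W_i$ shows that $\theta E_iW_i/s$ is a third representation of $E_i-1$ in Eq. (15). In the first sum of $\Psi$, we may therefore replace $E_i-1$ by the mixture
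$$[\theta^2(E_i-1)+\theta sE_iW_i]/\rho^2.$$
It is centered, with variance $(\theta^4+2\theta^2s^2)/\rho^4\le2\theta^2/\rho^2$. The second sum of $\Psi$ keeps its factor $\theta/\sigma$. Since $\sum_{i\le j}b_i^2\le\beta_j^2$,
$$\lambda^2I_X\le\frac{2\theta^2}{\rho^2}\sum a_i^2+\frac{2\theta^2}{\sigma^2}\sum\beta_j^2=\frac{2\theta^2}{\rho^2}\,Q_n(\rho/\sigma).\qquad∎$$
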